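\documentclass[final]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\rk}{\mathop{\rm rank}\nolimits}
\newcommand{\trc}{\mathop{\rm tr}\nolimits}
\newcommand{\ngt}{\mathop{\rm neg}\nolimits}
\newcommand{\dm}{\trianglerighteq}

\begin{document}

\title{A note on the limits of Roth's theorem for systems of $*$-Sylvester inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $\FF$ be $\RR$ or $\CC$, let $A_i\in\FF^{m\times n}$, and let $C_i\in\FF^{m\times m}$ be Hermitian, for $i=1,\hdots,\ell$. Roth's theorem for systems characterizes the consistency of the equations $C_i+A_iX+X^*A_i^*=0$ by a simultaneous congruence of block matrices. We determine what remains of this theorem when equality is replaced by the positive semidefinite order, both in the system and in the congruence. The resulting condition implies that the inequalities can be solved up to an arbitrarily small error. Conversely, every system that can be solved up to an arbitrarily small error, consistent or not, is a direct summand of a system satisfying the condition. The condition characterizes exact consistency for all systems of a given size if and only if $\ell=1$, or $n=1$, or $m\leq2$, or $(\ell,m)=(2,3)$.
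\end{abstract}

\begin{keywords}
Roth's theorem, congruence, linear matrix inequality, weak infeasibility, facial reduction.
\end{keywords}

\begin{AMS}
15A24, 15A39, 15A63, 90C22.
\end{AMS}

\bigskip

{\em Roth's theorem} \cite{roth} translates the consistency of the Sylvester equation $AX-XB=C$ into the similarity of two block matrices. It has a version for systems \cite{guralnick,lee-vu}, and a version for the equation $AX-X^\star B=C$, in which congruence takes the place of similarity \cite{dd,wimmer}. De Ter\'an \cite{deteran} combined the two. He proved that, in characteristic different from $2$, the equations $A_iX-X^\star B_i=C_i$ have a common solution if and only if some invertible matrix $S$ satisfies
\begin{equation}\label{equality}
S\begin{bmatrix}C_i&-A_i\\B_i&0\end{bmatrix}S^\star=\begin{bmatrix}0&-A_i\\B_i&0\end{bmatrix},\qquad i=1,\hdots,\ell,
\end{equation}
where $\star$ is the transpose or the complex conjugate transpose. This result has been extended to coupled equations in several unknowns by Dmytryshyn and K{\aa}gstr\"om \cite{dk}, and then to conjugated unknowns and to quaternions in \cite{dfks}. All these results deal with equations.

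Congruence, unlike similarity, preserves the positive semidefinite order $\succeq$, so the statement in \cite{deteran} also makes sense for inequalities. From now on, $\FF$ is $\RR$ or $\CC$, and $*$ is the conjugate transpose. By a {\em system $(A,C)$ of size $(\ell,m,n)$} we mean the inequalities
\begin{equation}\label{system}
C_i+A_iX+X^*A_i^*\succeq0,\qquad i=1,\hdots,\ell,
\end{equation}
with $A_i\in\FF^{m\times n}$, $C_i=C_i^*\in\FF^{m\times m}$, and unknown $X\in\FF^{n\times m}$. We say that the system satisfies {\em Roth's condition} if, for some invertible $S\in\FF^{(m+n)\times(m+n)}$,
\begin{equation}\label{roth}
S\begin{bmatrix}C_i&A_i\\A_i^*&0\end{bmatrix}S^*\succeq\begin{bmatrix}0&A_i\\A_i^*&0\end{bmatrix},\qquad i=1,\hdots,\ell.
\end{equation}
This condition is necessary for consistency, because
\begin{equation}\label{shift}
\begin{bmatrix}I&X^*\\0&I\end{bmatrix}\begin{bmatrix}C_i&A_i\\A_i^*&0\end{bmatrix}\begin{bmatrix}I&0\\X&I\end{bmatrix}
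=\begin{bmatrix}C_i+A_iX+X^*A_i^*&A_i\\A_i^*&0\end{bmatrix}.
\end{equation}

For a single inequality it is also sufficient, by a classical computation (see \cite{cc,tian}, and \cite{meijer} for a more general single inequality). In bases where $A=I_r\oplus0$, a suitable $X$ gives $C+AX+X^*A^*=0\oplus C_0$, where $C_0$ represents the restriction of the form $C$ to $\ker A^*$. So the inequality is consistent exactly when $C_0\succeq0$. Moreover, if $\ngt$ denotes the number of negative eigenvalues, then \eqref{shift} gives
\begin{equation}\label{inertia}
\ngt\begin{bmatrix}C&A\\A^*&0\end{bmatrix}=\rk A+\ngt C_0 ,
\end{equation}
and hence \eqref{roth} forces $\ngt C_0=0$.

Thus the criterion is valid for any number of equations, and also for one inequality. We show in this note that it fails for two inequalities, and we describe the failure completely. To our knowledge, condition \eqref{roth} has not been studied before for systems. We call $(A,C)$ {\em almost consistent} if $(A,C+\varepsilon I)$ is consistent for every $\varepsilon>0$. Systems that are almost consistent but inconsistent are known in semidefinite programming as {\em weakly infeasible} \cite{ks,pt}. Theorem \ref{stable_th} says that Roth's condition implies almost consistency, and that every weakly infeasible system becomes a counterexample to the exact criterion after adding a direct summand that is solved by $X=0$. Corollary \ref{rate_cor} gives lower bounds on the norm of the approximate solutions. Finally, Theorem \ref{size_th} lists all the sizes for which the exact criterion holds.

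We use the following notation. For vectors or scalars, $\langle a,b\rangle:=2\re(a^*b)$. Operations on $\ell$-tuples, including the direct sum $\oplus$, are taken componentwise. A {\em family} is an $\ell$-tuple $q=(q_1,\hdots,q_\ell)$ of Hermitian forms on a finite-dimensional space over $\FF$. We write $q_i(u,v)$ for the sesquilinear form, conjugate linear in $u$, and $q_i(v):=q_i(v,v)$. The family $[A,C]$ associated with \eqref{system} is
$$
[A,C]_i(w,x):=w^*C_iw+\langle w,A_ix\rangle,\qquad w\in\FF^m,\quad x\in\FF^n.
$$
We write $q\dm p$ if there is a linear isomorphism $T$ with $q_i(Tv)\geq p_i(v)$ for all $i$ and $v$, and $q\cong p$ if $T$ can be chosen to give equality. Then Roth's condition reads $[A,C]\dm[A,0]$.

\begin{theorem}\label{stable_th}
Let $\FF$ be $\RR$ or $\CC$, and let $(A,C)$ be a system of $\ell$ inequalities over $\FF$. The following are equivalent:
\begin{itemize}
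\item[{\rm(a)}] $(A,C)$ is almost consistent.
\item[{\rm(b)}] There is a system $(A',C')$ of $\ell$ inequalities over $\FF$, with $C_i'\succeq0$ for all $i$, such that $(A\oplus A',C\oplus C')$ satisfies Roth's condition.
\end{itemize}
In particular, every system that satisfies Roth's condition is almost consistent. If $(A,C)$ is inconsistent, then so is the direct sum in {\rm(b)}.
\end{theorem}

\begin{proof}
The leading $n\times m$ block of a solution of $(A\oplus A',(C\oplus C')+\varepsilon I)$ is a solution of $(A,C+\varepsilon I)$, for any $\varepsilon\geq0$. This proves the last sentence.

(b) $\Rightarrow$ (a): By the same observation, it is enough to show that Roth's condition implies almost consistency. Suppose that $(A,C)$ satisfies \eqref{roth} and is not almost consistent. Then $C$ lies outside the closure of the convex cone of all tuples $(P_i-A_iX-X^*A_i^*)_i$ with $P_i\succeq0$. A separating hyperplane provides $m\times m$ matrices $Y_i$ with
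\begin{equation}\label{dual}
Y_i\succeq0,\qquad\sum_iY_iA_i=0,\qquad\sum_i\trc(Y_iC_i)<0.
\end{equation}
We test \eqref{roth} on a linear combination with matrix coefficients, as is done for simultaneous similarity in \cite{dkmv}. Set ${\bf A}:=\sum_iY_i^T\otimes A_i$, ${\bf C}:=\sum_iY_i^T\otimes C_i$, and $e:={\rm vec}\,I_m$. Then
$$
{\bf A}^*e={\rm vec}\sum_iA_i^*Y_i=0,\qquad e^*{\bf C}e=\sum_i\trc(C_iY_i)<0.
$$
On the other hand, take the Kronecker product of $Y_i^T\succeq0$ with the $i$th inequality in \eqref{roth}, add over $i$, and permute rows and columns. This gives
$$
\ngt\begin{bmatrix}{\bf C}&{\bf A}\\{\bf A}^*&0\end{bmatrix}\leq\ngt\begin{bmatrix}0&{\bf A}\\{\bf A}^*&0\end{bmatrix}=\rk{\bf A}.
$$
By \eqref{inertia}, ${\bf C}$ is positive semidefinite on $\ker{\bf A}^*$, which is a contradiction.

(a) $\Rightarrow$ (b): For two families, let us write $q\gtrsim p$ if
$$
q\oplus[A',C']\dm p\oplus[A',0]\qquad\mbox{for some system $(A',C')$ with all $C_i'\succeq0$.}
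$$
We have to prove that $[A,C]\gtrsim[A,0]$.

A {\em chain of length $k\geq0$ for $A$} consists of matrices $X_1,\hdots,X_k\in\FF^{n\times m}$ and subspaces $\FF^m=W_i^0\supseteq W_i^1\supseteq\cdots\supseteq W_i^k$, for $i=1,\hdots,\ell$, with the following property: the form $A_iX_j+X_j^*A_i^*$ is positive semidefinite on $W_i^{j-1}$, and $W_i^j$ is the set of its zeros in $W_i^{j-1}$. This is a facial reduction sequence in the sense of Borwein and Wolkowicz \cite{bw} (see also \cite{pt}), and claim (iii) below is a standard fact about such sequences. We will prove four claims, for families and systems of all sizes:
\begin{itemize}
\item[(i)] The relation $\gtrsim$ is transitive and is implied by $\dm$. Moreover, $q\oplus r\gtrsim p\oplus r$ if and only if $q\gtrsim p$.
\item[(ii)] $[A,0]\gtrsim[A,C]$ for every system $(A,C)$.
\item[(iii)] If $(A,C)$ is almost consistent, then there are a chain for $A$, of some length $k$, and a matrix $X_0$ such that $C_i+A_iX_0+X_0^*A_i^*$ is positive semidefinite on $W_i^k$ for all $i$.
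\item[(iv)] If $A$ has a chain of length $k$ such that $C_i$ is positive semidefinite on $W_i^k$ for all $i$, then $[A,C]\gtrsim[A,0]$.
\end{itemize}
Since $[A,C]\cong[A,C+AX_0+X_0^*A^*]$ by \eqref{shift}, statement (b) follows from (i), (iii), and (iv).

\begin{itemize}
\item Proof of (i): If $q\dm p$, take $A'=C'=0$. For transitivity, take the direct sum of the two auxiliary systems. It is clear that $r$ can be added to both sides. To cancel it, let $R$ be the tuple of matrices of $r$. The identity $r_i(u+v)-r_i(u-v)=2\langle u,R_iv\rangle$ shows that $r\oplus(-r)\cong[R,0]$. So, if $q\oplus r\oplus[A',C']\dm p\oplus r\oplus[A',0]$, then adding $-r$ gives
$$
q\oplus[R\oplus A',0\oplus C']\dm p\oplus[R\oplus A',0].
$$

\item Proof of (ii): Choose $P_i\succeq0$ with $P_i\succeq C_i$. Exchanging the two summands, we get $[A,0]\oplus[A,P]\dm[A,C]\oplus[A,0]$.

\item Proof of (iii): Take a chain that minimizes $\sum_i\dim W_i^k$. Let ${\cal L}$ be the real vector space of all tuples of forms $A_iX+X^*A_i^*$, with the $i$th one restricted to $W_i^k$. It contains no nonzero positive semidefinite tuple, since such a tuple would extend the chain and decrease the sum. For each integer $j\geq1$ there is some $D^{(j)}\in{\cal L}$ such that $C_i+j^{-1}I+D_i^{(j)}$ is positive semidefinite on $W_i^k$, for all $i$. The sequence $D^{(j)}$ is bounded, because otherwise a subsequence of $D^{(j)}/\|D^{(j)}\|$ would converge to a nonzero positive semidefinite tuple in ${\cal L}$. Any limit point of $D^{(j)}$ belongs to ${\cal L}$ and provides $X_0$.

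\item Proof of (iv): We use induction on $k$, for all sizes at once. If $k=0$, then $[A,C]\dm[A,0]$. Let $k\geq1$. After subtracting a positive semidefinite matrix from each $C_i$, we may assume that the form $C_i$ vanishes on $W_i^k$. Set $U_i:=W_i^{k-1}$, let $\Pi_i$ be the orthogonal projection onto $U_i$, and set
$$
D_i:=A_iX_k+X_k^*A_i^*,\qquad\Delta_i:=\Pi_iD_i\Pi_i\succeq0.
$$
For tuples $P,E,Q$ of $m\times m$ matrices, with $P_i$ and $Q_i$ Hermitian, let $g(P,E,Q)$ be the family of forms
$$
\langle w,A_ix\rangle+\langle w',A_ix'\rangle+w^*P_iw+\langle w,E_iw'\rangle+(w')^*Q_iw'.
$$
Exchanging primed and unprimed variables gives $g(P,E,Q)\cong g(Q,E^*,P)$. The variables $(w\pm w')/\sqrt2$ and $(x\pm x')/\sqrt2$ give
\begin{equation}\label{double}
g(0,E,0)\cong[A,E]\oplus[A,-E]\qquad\mbox{if $E=E^*$.}
\end{equation}
The key point is that the variables can also be grouped as $(w,x')$ and $(x,w')$. For arbitrary $E$, this gives
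\begin{equation}\label{regroup}
g(P,E,0)\cong[\widetilde A,P\oplus0],\qquad\mbox{where}\quad\widetilde A_i:=\begin{bmatrix}A_i&E_i\\0&A_i^*\end{bmatrix}.
\end{equation}
The matrices $X_j\oplus0$ and the subspaces $W_i^j\oplus\FF^n$, for $j<k$, form a chain of length $k-1$ for $\widetilde A$. We claim that, for all tuples $E,F$ of $m\times m$ matrices,
\begin{equation}\label{step}
\begin{array}{rcl}
g(0,E+\Delta F,0)&\gtrsim&g(0,E+\Delta F,F^*\Delta F)\\
&\dm&g(-\Delta,E,0)\\
&\cong&g(D-\Delta,E,0)\\
&\gtrsim&g(0,E,0).
\end{array}
\end{equation}
The first relation follows from (ii) and \eqref{regroup}, after exchanging primed and unprimed variables. In the second one, the forms differ by $(w+F_iw')^*\Delta_i(w+F_iw')\geq0$. The third one is the substitution $x\mapsto x+X_kw$. The last one is the induction hypothesis applied to \eqref{regroup}, since the form $D_i-\Delta_i$ vanishes on $U_i$.

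Now, the range of $\Delta_i$ is the orthogonal complement of $W_i^k$ in $U_i$, and the form $C_i$ vanishes on $W_i^k$. Hence we can write $C_i=E_i+\Delta_iF_i+F_i^*\Delta_i$, where $E_i$ is Hermitian and its form vanishes on $U_i$. Using \eqref{step} twice, we obtain
$$
g(0,C,0)\gtrsim g(0,E+F^*\Delta,0)\cong g(0,E+\Delta F,0)\gtrsim g(0,E,0).
$$
Therefore, by \eqref{double}, the induction hypothesis for $(A,E)$ and $(A,-E)$, and (ii),
$$
\begin{array}{rcl}
[A,C]\oplus[A,-C]&\gtrsim&[A,E]\oplus[A,-E]\\
&\gtrsim&[A,0]\oplus[A,0]\ \gtrsim\ [A,0]\oplus[A,-C].
\end{array}
$$
By (i), we can cancel $[A,-C]$, and this completes the induction.
\end{itemize}
\end{proof}

The implication (b) $\Rightarrow$ (a) contains the theorem in \cite{deteran} for the conjugate transpose. To see this, multiply \eqref{equality} by $\pm1$ and $\pm\sqrt{-1}$, and take Hermitian parts. We get Roth's condition for $4\ell$ inequalities. Their almost consistency says that $(C_i)_i$ is in the closure of the range of the real linear map $X\mapsto(A_iX-X^*B_i)_i$, and this range is closed. The same implication gives an exact criterion for strict inequalities: \eqref{system} is consistent with $\succ$ in place of $\succeq$ if and only if $(A,C-\varepsilon I)$ satisfies Roth's condition for some $\varepsilon>0$.

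The implication (a) $\Rightarrow$ (b) turns any weakly infeasible linear matrix inequality $F_0+\sum_jx_jF_j\succeq0$, with $F_j$ Hermitian and $x_j\in\RR$, into a counterexample over $\CC$. Indeed, let $X$ be a column of square blocks $X_j$, and consider the inequality $2F_0+\sum_j(F_jX_j+X_j^*F_j)\succeq0$. Add the inequalities $\pm\sqrt{-1}\,(HX_j-X_j^*H)\succeq0$, with $H$ running over a basis of the Hermitian matrices. These say that each $X_j$ is a real multiple of $I$, so we obtain a weakly infeasible system of the form \eqref{system}. The implication also shows that, under Roth's condition, no fixed power of $1/\varepsilon$ bounds the growth of the approximate solutions, even for two inequalities.

\begin{corollary}\label{rate_cor}
For every integer $d\geq1$ there is a system $(A,C)$ of two inequalities over $\FF$, of size depending on $d$, which satisfies Roth's condition and has the following property. For $0<\varepsilon\leq1/2$, every solution $X$ of $(A,C+\varepsilon I)$ has spectral norm $\|X\|\geq2^{-d-2}\varepsilon^{-d}$.
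\end{corollary}

\begin{proof}
By Theorem \ref{stable_th} and the first sentence of its proof, it is enough to find an almost consistent system with this property. Let $k=d+1$, let $J$ be the $k\times k$ matrix with ones on the subdiagonal and zeros elsewhere, and take
$$
A_1=-J,\qquad A_2=I-J,\qquad C_1=0,\qquad C_2=-I.
$$
If this system were not almost consistent, there would be $Y_1,Y_2$ as in \eqref{dual}. Setting $Y:=Y_1+Y_2$, we would have $YJ=Y_2=J^*Y$. If $YJ^{j+1}=0$ with $j\geq1$, then $(J^j)^*YJ^j=YJ^{2j}=0$, so $YJ^j=0$. Since $J$ is nilpotent, it follows that $Y_2=YJ=0$, which contradicts the last inequality in \eqref{dual}.

Now let $X$ solve $(A,C+\varepsilon I)$, and set $t:=2\varepsilon$. Adding the two inequalities with weights $1-t$ and $t$, we get $(tI-J)X+X^*(tI-J)^*\succeq\varepsilon I$. The vector $y=(1,t,\hdots,t^{k-1})^T$ satisfies $y^*(tI-J)=(0,\hdots,0,t^k)$. Hence $2t^k\|X\|\,\|y\|\geq\varepsilon\|y\|^2$, and the bound follows from $\|y\|\geq1$.
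\end{proof}

The summand constructed in Theorem \ref{stable_th} can be very large. Our last result locates the smallest counterexamples.

\begin{theorem}\label{size_th}
Let $\FF$ be $\RR$ or $\CC$, and let $\ell,m,n$ be positive integers. The following are equivalent:
\begin{itemize}
\item[{\rm(a)}] Every system of size $(\ell,m,n)$ over $\FF$ that satisfies Roth's condition is consistent.
\item[{\rm(b)}] $\ell=1$, or $n=1$, or $m\leq2$, or $(\ell,m)=(2,3)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): Padding a system with zero rows, zero columns, or zero inequalities preserves both Roth's condition and inconsistency. So it suffices to give counterexamples of sizes $(2,4,2)$ and $(3,3,2)$. We use that, for a linear form $f$, the form $\langle w_1,f(w)\rangle$ can be nonnegative only if $f$ is a multiple of $w_1$.

For the size $(2,4,2)$, define two systems of size $(2,2,1)$ by
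$$
\begin{array}{rcl}
[A,C]&=&\big(\langle w_1,x\rangle,\ \langle w_1,x+w_2\rangle\big),\\[2pt]
[A',C']&=&\big(\|w\|^2+\langle w_1,x\rangle,\ \|w\|^2+\langle w_2,x\rangle\big).
\end{array}
$$
The first one is inconsistent, since $Xw$ and $Xw+w_2$ cannot both be multiples of $w_1$. The substitution $(w_1,w_2,x)\mapsto(x,x+w_2,w_1)$ turns $[A',0]$ into $[A,C]$. Also $[A',C']\dm[A,0]$, because, for $i=1,2$,
$$
\|w\|^2+\langle w_i,x\rangle\geq\tfrac12|w_1|^2-2|x|^2=\langle\tfrac12w_1+x,\tfrac12w_1-x\rangle .
$$
Thus the inconsistent system $(A\oplus A',C\oplus C')$ satisfies Roth's condition.

For the size $(3,3,2)$, take $C_1=C_2=0$ and
$$
A_1=\begin{bmatrix}0&1\\0&0\\0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad
A_3=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad
C_3=\begin{bmatrix}0&0&1\\0&1&-1\\1&-1&1\end{bmatrix}.
$$
The forms of $q=[A,C]$ are
$$
\begin{array}{c}
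q_1=\langle w_1,x_2\rangle,\qquad q_2=\langle w_1,x_1\rangle+\langle w_2,x_2\rangle,\\[2pt]
q_3=\langle w_1,x_1+w_3\rangle+\langle w_3,x_2\rangle+|w_3-w_2|^2.
\end{array}
$$
Let $p$ be obtained from $[A,0]$ by the invertible substitution
$$
(w_1,w_2,w_3,x_1,x_2)\mapsto(x_2,\ x_1,\ x_1+w_3,\ w_2-\tfrac12x_2,\ w_1).
$$
Then $q-p=(0,\ |x_2|^2,\ |x_2+w_3-w_2|^2)$, so Roth's condition holds. Suppose that $x=Xw$ makes all $q_i$ nonnegative. From $q_1$ we get $x_2=sw_1$, for some scalar $s$. Then $q_2=\langle w_1,x_1+\bar sw_2\rangle$, so $x_1=tw_1-\bar sw_2$, for some $t$. On the plane $w_2=w_3$ we now have $q_3=\langle w_1,tw_1+w_3\rangle$, which takes negative values. Hence the system is inconsistent.

(b) $\Rightarrow$ (a): The case $\ell=1$ was settled after \eqref{inertia}. We may assume that $\FF=\CC$, since the real part of a complex solution of a real system is again a solution.

Let $(A,C)$ be inconsistent and satisfy Roth's condition. Set $q:=[A,C]$, $V:=\CC^m\oplus\CC^n$, and $L:=0\oplus\CC^n$. There is a family $p\cong[A,0]$ on $V$ such that all $r_i:=q_i-p_i$ are positive semidefinite. The complements of $L$ in $V$ are the graphs $x=Xw$, so
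\begin{equation}\label{nocomp}
\mbox{there is no complement of $L$ on which all $q_i$, or all $p_i$, are nonnegative.}
\end{equation}
Write $V=W'\oplus L'$, where $\dim W'=m$, $\dim L'=n$, and $p$ vanishes on both $W'$ and $L'$. Set $K:=L\cap W'$ and $K':=L\cap L'$. Since $r_i=-p_i$ on $L$, both $K$ and $K'$ lie in the kernel of every $r_i$.

By \eqref{nocomp}, $K\neq0$ and $L+L'\neq V$. Moreover, $p$ does not vanish on $L$. Otherwise $L$ would lie in the kernel of every $r_i$, so that $p=[A,C'']$ with $C_i''\preceq C_i$. As $p\cong[A,0]$, De Ter\'an's theorem would give an $X$ with $C_i''+A_iX+X^*A_i^*=0$ for all $i$, and this $X$ would solve \eqref{system}. In particular, $L\neq K\oplus K'$, and therefore
\begin{equation}\label{dimension}
2\leq\dim(L/K')=\dim\big((L+L')/L'\big)\leq m-1.
\end{equation}
This proves (a) when $n=1$ or $m\leq2$.

It remains to exclude $(\ell,m)=(2,3)$. Take a counterexample with $n$ as small as possible. By \eqref{dimension}, $\dim K=1$ and $\dim K'=n-2$. Choose $h\in L\setminus(K\oplus K')$ and write $h=u_2-v_2$, with $u_2\in W'\setminus K$ and $v_2\in L'\setminus K'$. Complete to bases $u_1,u_2,u_3$ of $W'$ and $v_1,\hdots,v_n$ of $L'$, in such a way that $u_1$ spans $K$ and $v_3,\hdots,v_n$ span $K'$. Denote the corresponding coordinates by $w_1,w_2,w_3$ and $y_1,y_2,z$, with $z\in\CC^{n-2}$. Then $L$ is given by $w_3=y_1=w_2+y_2=0$.

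We regard a pair of matrices as one matrix with entries in $\CC^2$. Let $B$ be the matrix of the pairing $W'\times L'$ defined by $p$. After a change of bases, $A$ is the matrix of the pairing defined by $q$ between $v_1,v_2,u_3$ and the basis $u_1,h,v_3,\hdots,v_n$ of $L$. The forms $p_i$ and $q_i$ agree whenever one argument lies in $K\oplus K'$. Hence $K$ is orthogonal to $L+W'$, and $K'$ is orthogonal to $L+L'$, for both $p$ and $q$. It follows that
\begin{equation}\label{shape}
B=\begin{bmatrix}\alpha&0&0\\\beta&\gamma&0\\\nu&\mu&\lambda\end{bmatrix},\qquad
A=\begin{bmatrix}\bar\alpha&\beta'&0\\0&\gamma'&0\\0&\mu'&\lambda\end{bmatrix},
\end{equation}
where $\lambda$ is a row with $n-2$ entries. Since $r_i(h)=2\re\gamma_i$, the numbers $\re\gamma_1,\re\gamma_2$ are nonnegative. They are not both zero, because $p$ does not vanish on $L$.

For $a,b,c\in\CC$ and $d,d'\in\CC^{n-2}$, the subspaces
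$$
\begin{array}{c}
\{w_1=\bar aw_2+\bar bw_3,\ y_2=cy_1,\ z=dy_1\},\\[2pt]
\{w_1=\bar bw_3,\ w_2=\bar cw_3,\ z=dy_1+d'y_2\}
\end{array}
$$
are complements of $L$. The family $p$ vanishes on the first one, or on the second one, if, respectively,
\begin{align}
\beta+a\alpha+c\gamma&=0,&\nu+b\alpha+c\mu+\lambda d&=0,\label{first}\\
\mu+c\gamma+\lambda d'&=0,&\nu+b\alpha+c\beta+\lambda d&=0.\label{second}
\end{align}
By \eqref{nocomp}, neither \eqref{first} nor \eqref{second} has a solution. We deduce the following claims:
\begin{itemize}
\item[(i)] $\alpha\neq0$, and either $n=2$, or $n=3$ and, after scaling $v_3$, $\lambda=\alpha$.
\item[(ii)] $\gamma$ is a nonzero multiple of $\alpha$ or of $\bar\alpha$, and the bases can be chosen so that $\mu=0$.
\item[(iii)] With this choice, $\nu\notin\CC\alpha$ and the rows of $A$ are linearly independent.
\item[(iv)] $\gamma_1\neq0$ and $\gamma_2\neq0$.
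\end{itemize}
Below, the {\em radical} of a family is the intersection of the kernels of its forms.

\begin{itemize}
\item Proof of (i): Suppose that $\alpha=0$, or that the entries of $\lambda$ are linearly dependent. Then a nonzero vector of $K$ or of $K'$ lies in the radicals of both $p$ and $q$. Factoring it out gives an inconsistent system with $n-1$ columns. This system satisfies Roth's condition, because a family is determined, up to $\cong$, by its dimension and its quotient by the radical. This contradicts the minimality of $n$.

Next, suppose that $\alpha$ and the entries of $\lambda$ span $\CC^2$. Since $\gamma\neq0$, either $\alpha$ and $\gamma$ span $\CC^2$, and \eqref{first} is solvable, or $\gamma$ and the entries of $\lambda$ span $\CC^2$, and \eqref{second} is solvable. So the entries of $\lambda$ are linearly independent multiples of $\alpha$, and (i) follows.

\item Proof of (ii): For $t\in\CC^2$, write $B(t):=t_1B_1+t_2B_2$, and similarly for $A$ and for single entries. The matrix of $t_1p_1+t_2p_2$ has zero diagonal blocks and off-diagonal blocks $B(t)$ and $B(\bar t)^*$. So $p\cong[A,0]$ implies
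\begin{equation}\label{ranks}
\rk B(t)+\rk B(\bar t)=\rk A(t)+\rk A(\bar t).
\end{equation}
Fix $t\neq0$ with $\alpha(t)=0$. If the second column of $B(t)$ is zero, then $\gamma,\mu\in\CC\alpha$. Otherwise $\rk B(t)=2$, because the unsolvability of \eqref{first} says that the first column of $B(t)$ is not a multiple of the second. In this case $\bar t$ is not a multiple of $t$, since otherwise the left side of \eqref{ranks} would be $4$ and the right side at most $2$. Hence $\alpha(\bar t)\neq0$. By \eqref{shape} and (i), $\rk A(t)\leq2$ and $\rk A(\bar t)\leq n-1$, so $\rk B(\bar t)<n$. If $n=2$, this gives $\gamma,\mu\in\CC\bar\alpha$. If $n=3$, it gives $\gamma\in\CC\bar\alpha$, and then $\gamma$ and $\lambda$ span $\CC^2$.

In all cases, $\gamma$ is as claimed, and $\mu+c\gamma+\lambda d'=0$ for some $c,d'$. Replace $u_3$ by $u_3+\bar cu_2$ and, if $n=3$, replace $v_2$ by $v_2+d'v_3$ and $h$ by $h-d'v_3$. The new bases have all the properties required above, with the same $\alpha,\gamma,\lambda$, and with $\mu=0$.

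\item Proof of (iii): If $\nu\in\CC\alpha$, then \eqref{second} has a solution with $c=0$. So $\nu\notin\CC\alpha$, and then both the rows and the columns of $B$ are linearly independent. Thus $p$ has zero radical, and so does $[A,0]$.

\item Proof of (iv): Suppose, say, that $\gamma_2=0$. By (i) and (ii), the second components of $\alpha$ and $\lambda$ are zero as well. Since $r_2(h)=0$, the second column of $A_2$ can be computed from $p_2$, and it equals $(\bar\beta_2,0,0)^T$. If $n=2$, then the last two rows of $A$ are linearly dependent, contrary to (iii). Let $n=3$. By (iii), $\nu_2\neq0$, so $p_2\neq0$. Hence $A_2\neq0$, that is, $\beta_2\neq0$. Then $\alpha$ and $\beta$ span $\CC^2$, and $\gamma\in\CC\lambda$, so \eqref{second} is solvable, a contradiction.
\end{itemize}

We can now contradict \eqref{nocomp}. By (iv) and the signs of $\re\gamma_i$, there is some $\theta\in\CC$ close to $1$ with $\re(\theta\gamma_i)>0$ for $i=1,2$. By (ii), there is some $\sigma\in\CC$ with $\re(\sigma\alpha_i)>0$ for $i=1,2$. For $s>0$ and $b\in\CC$, consider the complement of $L$
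$$
Z:=\{w_1=\bar bw_3+s\bar\sigma y_1,\ y_2=\theta w_2,\ z=\sigma w_3\},
$$
where the last equation is absent if $n=2$. In the coordinates $y_1,w_2,w_3$, the restriction of $p_i$ to $Z$ is
$$
\begin{array}{c}
2s\re(\sigma\alpha_i)|y_1|^2+2\re(\theta\gamma_i)|w_2|^2+2(n-2)\re(\sigma\alpha_i)|w_3|^2\\[2pt]
{}+\langle w_2,\beta_iy_1\rangle+\langle w_3,(\nu_i+b\alpha_i)y_1\rangle .
\end{array}
$$
If $n=3$, both forms are positive definite for large $s$, contrary to \eqref{nocomp}.

Let $n=2$. If $r_1(u_3)=r_2(u_3)=0$, then $\mu_i'=p_i(u_3,h)=-\mu_i=0$ for $i=1,2$, so the last row of $A$ is zero, contrary to (iii). We may thus assume that $r_1(u_3)>0$. Choose $b$ with $\nu_2+b\alpha_2=0$. Then $q_2\geq p_2\geq0$ on $Z$, for large $s$. The form $r_1$ does not involve $w_1$, so its restriction to $Z$, in the coordinates above, does not depend on $s$. On $Z\cap\{y_1=0\}$ we have $q_1=2\re(\theta\gamma_1)|w_2|^2+r_1$, which is positive definite because $r_1(u_3)>0$. Hence $q_1$ is positive definite on $Z$ for large $s$. This contradicts \eqref{nocomp} again.
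\end{proof}

\end{document}
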